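\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{thmtools, thm-restate}
\usepackage{fullpage}
\usepackage[hypertexnames=false,colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\zone}{\{0,1\}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Complexity of learning row- and column-permuted matrices\\ via edge queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A known bipartite graph is hidden by relabeling its vertices and has to be recovered with edge queries. For the two graphs studied by Mande, Sanyal and Zamaraev, the matching and the half graph, the randomized cost has the same order whether one side or both sides are relabeled. We ask what the second permutation costs for an arbitrary graph with $n$ vertices on each side.
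\begin{itemize}
\item Classically, the cost can rise from $O(n\log n)$ to $\Omega(n^2)$, even if no two vertices have the same neighborhood.
\item Our main result is that quantum queries always avoid this loss. For every graph, the quantum complexity of the two-sided problem is at most $n^{o(1)}$ times the geometric mean of the randomized complexities of the two one-sided problems, provided neither is zero. There are matching lower bounds, up to the factor $n^{o(1)}$, at every scale from $n$ to the general maximum $n^{1.5}$.
\item Consequently, a graph with no induced matching or co-matching of size greater than $k$ can be learned with $kn^{1+o(1)}$ quantum queries. For $k\le\sqrt n$ this is optimal up to a factor $n^{o(1)}$.
\end{itemize}
\end{abstract}

\section{Introduction}\label{sec:intro}

In a graph learning problem, an algorithm must identify an unknown member of a known family of graphs by asking an oracle about it. The simplest oracle answers \emph{edge queries}: it reports whether two given vertices are adjacent. Mande, Sanyal and Zamaraev~\cite{MSZ25} recently studied this model for two families, each consisting of the relabelings of a single bipartite graph.
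\begin{itemize}
\item \emph{Matchings}. The bipartite adjacency matrix is a permuted identity matrix. Learning it takes $\Theta(n^2)$ randomized queries and $\Theta(n^{1.5})$ quantum queries. Permuting one side gives the same family as permuting both.
\item \emph{Half graphs}. The matrix is a permuted triangular matrix. If only the columns are permuted, each can be identified by binary search, for a total of $\Theta(n\log n)$ queries. If the rows are permuted too, one obtains a version of the nuts-and-bolts problem. Binary search is no longer available, yet the randomized and quantum complexities are $\Theta(n\log n)$~\cite{GJ22,MSZ25}.
\end{itemize}

In both examples the second permutation comes for free, although the two problems are quite different. When one side is in its original order, it supplies a known list of tests for identifying the vertices on the other side. When both sides are permuted, the tests themselves are hidden. This leads to the question we study: \emph{if each side of a bipartite graph is easy to put in order given the other, is it easy to learn the graph when neither is given?}

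We show that the answer is no for classical algorithms and yes for quantum algorithms. The positive answer holds for every graph.

\subsection{Results, techniques, and comparison with prior work}

Let $A\in\zone^{n\times n}$ be a known matrix. We write $\cR_A$, $\cC_A$ and $\cP_A$ for the sets of matrices obtained from $A$ by permuting the rows, the columns, and both, respectively. For a set $\cS$ of matrices, $\sD(\cS)$, $\sR(\cS)$ and $\sQ(\cS)$ are the deterministic, randomized and quantum complexities of learning a hidden member of $\cS$ by querying its entries. We call $A$ \emph{nondegenerate} if it has two unequal rows and two unequal columns. For a degenerate matrix one of the two permutations has no effect, so our question does not arise.

\subsubsection{Classical algorithms}

We first observe that the behavior of half graphs does not persist.

\begin{restatable}{theorem}{thmClassical}\label{thm:classical}
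For every positive multiple $n$ of $4$, there is an $n\times n$ matrix $A$ with distinct rows and distinct columns such that
\[
\sD(\cR_A)=O(n\log n),\qquad \sD(\cC_A)=O(n\log n),\qquad \sR(\cP_A)=\Omega(n^2).
\]
\end{restatable}

The example consists of two circular versions of the half graph, joined by one edge. Each can be put in order only up to a rotation, and the two unknown rotations hide the extra edge.

\subsubsection{Quantum algorithms}

The following is our main result.

\begin{restatable}{theorem}{thmMain}\label{thm:main}
For every nondegenerate $A\in\zone^{n\times n}$,
\[
\sQ(\cP_A)\le n^{o(1)}\sqrt{\sR(\cR_A)\,\sR(\cC_A)}.
\]
The factor $n^{o(1)}$ does not depend on $A$ and can be taken to be $2^{O((\log n)^{3/4}\log\log n)}$.
\end{restatable}

In particular, whenever both one-sided problems have almost linear classical complexity, the two-sided problem has almost linear quantum complexity.

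To our knowledge, the best previous tools for an arbitrary $A$ were general algorithms for oracle identification. Since $|\cP_A|\le (n!)^2$, Kothari's algorithm~\cite[Theorem~2]{Kot14} gives $\sQ(\cP_A)=O(n^{1.5})$. Almost linear bounds were known for graphs with nested neighborhoods: $O(n\log n)$ for half graphs~\cite{MSZ25}, and a bound of $n\operatorname{polylog} n$ for chain graphs reported in~\cite[Section~10.33.3]{Sen26}. Isomorphism to a known graph has also been studied in property testing~\cite{FM08,CFMW10}. There a constant fraction of the entries may be ignored, whereas here every entry must be correct.

The geometric mean in Theorem~\ref{thm:main} is the right function of the two one-sided complexities, at every scale up to Kothari's bound. Below, $\tO$ hides factors polylogarithmic in $n$.

\begin{restatable}{theorem}{thmTight}\label{thm:tight}
Let $s,t\ge2$ be integers and let $N$ be a positive multiple of $st$. There is an $n\times n$ matrix $A$ with distinct rows and distinct columns, where $n=N+O(\log N)$, such that
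\[
\sD(\cR_A)=\tO(ns),\qquad \sD(\cC_A)=\tO(nt),\qquad \sQ(\cP_A)=\Omega(n\sqrt{st}).
\]
Moreover, $\sQ(\cR_A)=\tO(n\sqrt s)$, $\sQ(\cC_A)=\tO(n\sqrt t)$ and $\sR(\cP_A)=\Omega(nst)$.
\end{restatable}

Thus Theorem~\ref{thm:main} has to mix the two models. It becomes false if $\sQ$ is replaced by $\sR$ on the left, and also if $\sR$ is replaced by $\sQ$ on the right.

We now outline the proof of Theorem~\ref{thm:main}. Like quicksort, the algorithm divides the rows into smaller and smaller classes using pivot columns, and divides the columns using pivot rows. A lower bound for the one-sided problem shows that good pivots exist. The difficulty is to find them. A separate search through all columns for each class is too expensive. Nor can we look them up in $A$: if $A$ has approximate symmetries, we may not know which part of $A$ a class represents until the very end. The same obstacle appears when we look for the last few entries that we have guessed wrongly.

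We overcome it in two steps. First, we run an imperfect algorithm several times, on independent random relabelings of the input, and combine the outputs. The defects that survive then lie in the relabeled copy of a small set of positions of $A$ that is \emph{known in advance}. Second, we locate this copy from coarse classes to fine ones. A coarse partition has large blocks, so searching it is expensive, but it has few pivots, so there is little to learn about it. With a quadratic speedup for search, these two effects cancel at every scale.

Several ingredients are standard. We use Littlestone's halving algorithm~\cite{Lit88} together with quantum search, as in~\cite{Kot14}. Describing a partition through a few distinguished vertices is familiar from graph isomorphism algorithms~\cite{Bab80}, and recursive majority voting from boosting~\cite{Sch90}.

\subsubsection{Graphs without large induced matchings}

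The \emph{matching index} of $A$ is the largest $k$ such that some $k\times k$ submatrix of $A$ is a permutation matrix or the entrywise complement of one. Half graphs have index $1$ and matchings have index $n$. Our last result determines the worst-case quantum complexity between these extremes.

\begin{restatable}{theorem}{thmIndex}\label{thm:index}
If $A\in\zone^{n\times n}$ has matching index $k$, then $\sQ(\cP_A)\le kn^{1+o(1)}$. Conversely, if $t\ge2$ and $t^2$ divides $n$, then some $n\times n$ matrix $A$ of matching index $O(t\log n)$ satisfies $\sQ(\cP_A)=\Omega(nt)$.
\end{restatable}

So large induced matchings and co-matchings are the only obstruction to almost linear quantum learning. Also, a graph of index $O(\sqrt n\log n)$ can already be as hard as a perfect matching. Table~\ref{tab} compares the examples.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.25}
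\begin{tabular}{|c|c|c|c|c|}
\hline
 & \multicolumn{2}{c|}{One side permuted} & \multicolumn{2}{c|}{Both sides permuted}\\
Graph & Randomized & Quantum & Randomized & Quantum\\
\hline\hline
matching~\cite{MSZ25} & $\Theta(n^2)$ & $\Theta(n^{1.5})$ & $\Theta(n^2)$ & $\Theta(n^{1.5})$\\ \hline
half graph~\cite{GJ22,MSZ25} & $\Theta(n\log n)$ & $O(n\log n)$ & $\Theta(n\log n)$ & $\Theta(n\log n)$\\ \hline
Theorem~\ref{thm:classical} & $O(n\log n)$ & $O(n\log n)$ & $\Theta(n^2)$ & $\le n^{1+o(1)}$\\ \hline
Theorem~\ref{thm:tight}, $s=t$ & $\tO(nt)$ & $\tO(n\sqrt t)$ & $\Omega(nt^2)$ & $\Omega(nt)$, $\le tn^{1+o(1)}$\\ \hline
\end{tabular}
\caption{The cost of the second permutation.}\label{tab}
\end{table}

\subsection{Organization}
Section~\ref{sec:prelims} collects notation and standard tools. Section~\ref{sec:one} determines the classical complexity of the one-sided problem up to logarithmic factors. Section~\ref{sec:two} treats the two-sided problem and proves Theorems~\ref{thm:classical}, \ref{thm:main} and~\ref{thm:tight}. Theorem~\ref{thm:index} is proved in Section~\ref{sec:index}, and Section~\ref{sec:conc} lists open questions.

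\section{Preliminaries}\label{sec:prelims}

We write $[n]=\{1,\dots,n\}$, and $\log$ denotes the binary logarithm. All implied constants are absolute. Size bounds and thresholds need not be integers.

\subsection{Query complexity}

We use the standard query models~\cite{BW02}. Randomized and quantum algorithms must be correct with probability at least $2/3$ on every input. The cost is the worst-case number of queries, and all other computation is free. Our lower bounds use the following special case of the classical and quantum weighted adversary methods.

\begin{lemma}[\cite{Aar06,Amb06}]\label{lem:adv}
Let $\cS$ be a set of $n\times n$ Boolean matrices and let $\Gamma:\cS\times\cS\to\mathbb R_{\ge0}$ be symmetric with zero diagonal. Suppose that $\sum_{M'}\Gamma(M,M')=\Delta>0$ for every $M\in\cS$. Define the \emph{load} of a position $z\in[n]^2$ in $M$ as $\sum_{M':M'(z)\ne M(z)}\Gamma(M,M')$. Suppose that whenever $\Gamma(M,M')>0$ and $M(z)\ne M'(z)$, the smaller of the loads of $z$ in $M$ and $M'$ is at most $u$ and the larger is at most $v$. Then $\sR(\cS)=\Omega(\Delta/u)$ and $\sQ(\cS)=\Omega(\Delta/\sqrt{uv})$.
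\end{lemma}

The next two lemmas are routine consequences of amplitude amplification and approximate counting~\cite{BHMT02}. We derive them in Appendix~\ref{app}.

\begin{lemma}\label{lem:search}
Let $Z$ be a known set of at most $n^2$ elements, each of which is \emph{good}, \emph{bad}, or neither. Suppose that a test with $q\ge1$ quantum queries accepts each good element with probability at least $2/3$ and each bad element with probability at most $1/3$. For every $\lambda>0$ there is an algorithm with $\tO\bigl(q\sqrt{1+|Z|/\lambda}\bigr)$ queries that, with probability at least $1-n^{-20}$, either returns an element that is not bad, or correctly reports that fewer than $\lambda$ elements are good.
\end{lemma}

We call this a \emph{search of $Z$ with threshold $\lambda$}.

\begin{lemma}\label{lem:count}
Suppose we have query access to a binary string of length $s\le n$ in which the rarer of the values $0,1$ occurs $\mu$ times.
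\begin{enumerate}
\item[(a)] Given $\tau>0$ and $0<\eta\le1$, we can distinguish $\mu\ge(1+\eta)\tau$ from $\mu<\tau$, with probability at least $2/3$, using $O(\sqrt s/\eta)$ quantum queries.
\item[(b)] Given $m\ge\max\{\mu,1\}$, we can learn the string, with probability at least $1-n^{-20}$, using $\tO(\sqrt{sm})$ quantum queries.
\end{enumerate}
\end{lemma}

\subsection{Hidden matrices}\label{sec:hidden}

A \emph{relabeling} is a pair $\pi=(\pi_1,\pi_2)$ of permutations of $[n]$. It acts on positions by $\pi(x,y)=(\pi_1(x),\pi_2(y))$, and we define $A^\pi(z)=A(\pi(z))$. Thus $(A^\pi)^\gamma=A^{\pi\gamma}$. The hidden matrix is denoted by $M$. We are asked for $M$, and not for a relabeling that produces it.

A set $F\subseteq[n]^2$ is \emph{invariant} if $\alpha(F)=F$ whenever $A^\alpha=A$. For such a set and $M=A^\pi$, the set $F_M=\pi^{-1}(F)$ does not depend on the choice of $\pi$. Membership of $(x,y)$ in $F_M$ is unchanged if $x$ is replaced by an equal row of $M$, or $y$ by an equal column.

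A set of rows of a matrix is \emph{closed} if it contains every row equal to one of its members. For a set $X$ of rows and a column $y$, let $\mu(X,y)$ be the smaller of the numbers of $0$s and of $1$s in $X\times\{y\}$, and let $\mu(X)=\max_y\mu(X,y)$. Neither quantity increases when $X$ is replaced by a subset, and $\mu(X)=0$ exactly when all rows in $X$ are equal. To \emph{split $X$ by $y$} is to divide $X$ in two according to the entries in column $y$. Splitting a closed set gives closed sets. We use the same terms with rows and columns exchanged.

\section{Learning row-permuted matrices}\label{sec:one}

Suppose that $A$ has two unequal rows. Let $d(X)$ be the number of ordered pairs of unequal rows in $X$, and define
\[
\rho(A)=\max_{\cX}\sum_{X\in\cX}\frac{d(X)}{\mu(X)},
\]
where $\cX$ ranges over families of disjoint closed sets of rows with $\mu(X)>0$. This quantity is unchanged by relabeling. We show that it determines the classical complexity of $\cR_A$ up to logarithmic factors.

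\subsection{Lower bound}

\begin{lemma}\label{lem:rho}
We have $\rho(A)\ge n$ and $\sR(\cR_A)=\Omega(\rho(A))$.
\end{lemma}

\begin{proof}
For $X=[n]$ we have $d(X)\ge2\mu(X)(n-\mu(X))\ge n\mu(X)$, which gives the first claim.

Let $\cX$ attain the maximum. Since its members are closed, we may say that a row of $M\in\cR_A$ \emph{has type} $X\in\cX$ if it equals a row of $A$ in $X$. Set $\Gamma(M,M')=1/\mu(X)$ if $M'$ arises from $M$ by exchanging two unequal rows of type $X$, and $\Gamma(M,M')=0$ otherwise. Then $\Delta=\rho(A)/2$.

Suppose such a pair differs at $(x,y)$. In one of the two matrices, the entry at $(x,y)$ is a most frequent value of column $y$ among the rows of type $X$. In that matrix only $\mu(X,y)\le\mu(X)$ exchanges alter this entry, so its load is at most $1$. Now apply Lemma~\ref{lem:adv} with $u=1$.
\end{proof}

\subsection{Upper bound}

The next lemma bounds the number of splits that are nearly as balanced as possible. It does not matter how they are chosen. This is important later, when the algorithm has to use whichever columns it finds.

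\begin{lemma}\label{lem:splits}
Let $w,m,m'>0$. Start with a partition of the rows of $M\in\cP_A$ into closed classes, in which every class $X$ with $|X|>w$ has $\mu(X)\le m'$. Repeatedly split a class $X$ with $|X|>w$ by a column $y$ with $\mu(X,y)\ge m$. Then the number of splits is at most
\[
\min\left\{\frac nm,\ \frac{2m'\rho(A)}{mw}\right\}.
\]
\end{lemma}

\begin{proof}
Suppose that an initial class $X$ ends up in $p\ge2$ pieces, after $p-1$ splits. Each piece has at least $m$ rows, which gives the first bound. Rows in different pieces are unequal, and at least $p-1$ pieces have size at most $|X|/2$. Hence $d(X)\ge(p-1)mw/2$, and so
\[
p-1\le\frac{2m'}{mw}\cdot\frac{d(X)}{\mu(X)}.
\]
Summing over the initial classes that are split gives the second bound.
\end{proof}

The following algorithm is a form of the usual greedy splitting strategy (see, for example,~\cite{Das04}). Our quantum algorithm will follow the same schedule.

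\begin{lemma}\label{lem:greedy}
We have $\sD(\cR_A)=O(\rho(A)\log^2n)$.
\end{lemma}

\begin{proof}
Start with a single class. The columns are in their original order, so we always know which rows of $A$ make up each class, and can evaluate $\mu$ without queries. Let $w$ run through the powers of two from $2^{\lceil\log n\rceil-1}$ down to $1$. For each $w$, and for $m=w,w/2,\dots,1$, perform splits as in Lemma~\ref{lem:splits} for as long as possible.

When we reach the pair $(w,m)$, classes with more than $2w$ rows have $\mu=0$, and classes with more than $w$ rows have $\mu\le2m$. This pair therefore takes at most $4\rho(A)/w$ splits, of at most $2w$ queries each. At the end every class consists of equal rows, so $M$ is known.
\end{proof}

\section{Learning row- and column-permuted matrices}\label{sec:two}

\subsection{Randomized lower bound}

\thmClassical*

\begin{proof}
Let $n=4m$. Define a matrix $C$, with rows and columns indexed by $\mathbb Z_{2m}$, by setting $C(x,y)=1$ if and only if $x-y\in\{0,\dots,m-1\}$. Let $E$ be a $2m\times2m$ matrix with a single $1$, and put
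\[
A=\begin{pmatrix}C&E\\0&C\end{pmatrix}.
\]
In every row of $C$, the entries in columns $0,1,\dots,m$ change value exactly once. The first of these entries and the place of the change determine the index of the row. The same holds for columns.

To identify a row of $A$ when the columns are in order, query columns $0$ and $m$ of the left half. The answers differ if and only if the row lies in the upper half. A binary search in the appropriate copy of $C$ then identifies the row. Columns are identified in the same way, starting with rows $0$ and $m$ of the lower half. This proves the upper bounds and shows that rows and columns are distinct.

A simultaneous cyclic shift of the rows and columns preserves $C$. By shifting the two copies independently, we can move the $1$ of $E$ to any of $4m^2$ positions and change nothing else. Apply Lemma~\ref{lem:adv} to these matrices, with $\Gamma=1$ on all distinct pairs. Then $\Delta=4m^2-1$, and every $0$-entry has load at most $1$. Hence $\sR(\cP_A)=\Omega(n^2)$.
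\end{proof}

\subsection{Quantum upper bound}

By Lemma~\ref{lem:rho}, applied to $A$ and to its transpose $A^T$, Theorem~\ref{thm:main} follows from the next statement.

\begin{theorem}\label{thm:rho}
For every nondegenerate $A\in\zone^{n\times n}$,
\[
\sQ(\cP_A)\le 2^{O((\log n)^{3/4}\log\log n)}\sqrt{\rho(A)\rho(A^T)}.
\]
\end{theorem}

We assume that $n$ is large and fix the parameters
\[
\ell=\lceil(\log n)^{1/4}\rceil,\qquad K=n^{1/\ell},\qquad r=\lceil400\ln n\rceil,\qquad W=\sqrt{\rho(A)\rho(A^T)}.
\]
For $0\le i\le\ell$, let
\[
a_i=\rho(A)/K^i,\qquad b_i=\rho(A^T)/K^i.
\]
Then $\sqrt{a_ib_i}=W/K^i$. By Lemma~\ref{lem:rho}, we have $a_0,b_0\ge n$ and $a_\ell,b_\ell\ge1$.

The algorithm is built in \emph{rounds}. A round runs the preceding algorithm $r$ times and uses further queries to improve the result. In Lemmas~\ref{lem:locate}, \ref{lem:refine} and~\ref{lem:correct} we assume that these runs meet their specification, and that none of the failure events of probability at most $n^{-20}$ in Lemmas~\ref{lem:search}, \ref{lem:count}(b) and~\ref{lem:sym} occurs. We account for all failures at the end.

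\subsubsection{Partitions and pivots}

A \emph{partition} of $M$ consists of a partition of the rows and a partition of the columns. It comes with a set of rows and columns called \emph{pivots}. We require every row class to have the form
\[
\{x: M(x,y)=c_y\text{ for all }y\in Y\}
\]
for some set $Y$ of pivot columns and some bits $c_y$, and symmetrically for column classes. The algorithm stores the classes together with these defining conditions. All classes are closed. In particular, a class of equal rows is never divided in any finer partition.

A split adds at most one pivot. The common refinement of several partitions is again a partition, whose pivots are all the pivots of the original partitions.

A partition is \emph{$h$-fine} if every row class of size greater than $a_h$ consists of equal rows, and every column class of size greater than $b_h$ consists of equal columns. This property is preserved by refinement. The trivial partition, with no pivots, is $0$-fine.

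For $\Lambda\ge1$, an \emph{$(i,\Lambda)$-hierarchy} is a sequence of partitions $\Pi_0,\dots,\Pi_i$ in which $\Pi_0$ is trivial, each partition refines the previous one, and $\Pi_h$ is $h$-fine with at most $\Lambda K^h$ pivots. Taking common refinements level by level turns $r$ such hierarchies into an $(i,r\Lambda)$-hierarchy.

\subsubsection{Confining the defects to a known set}

Our intermediate algorithms output partitions and matrices. With each output we will associate a set of positions, its \emph{defects}, which the algorithm does not know. An example is the set of positions at which an output matrix differs from $M$. In every case, relabeling both the input and the output relabels the defects in the same way.

A \emph{shuffled run} of an algorithm $\cA$ on $M$ chooses a uniformly random relabeling $\gamma$, runs $\cA$ on $M^\gamma$, and translates the output back to $M$ by applying $\gamma$. It costs as many queries as $\cA$. Given a bound $e$, we call a run \emph{successful} if its output has the required form and has at most $e$ defects.

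\begin{lemma}\label{lem:sym}
Fix $A$, an algorithm $\cA$, a notion of defect, and a bound $e$. There is an invariant set $F$ with $|F|\le3e$ such that the following holds for every $M\in\cP_A$. If we make $r$ independent shuffled runs on $M$, then with probability at least $1-n^{-20}$, every position that is a defect of at least $r/2$ successful runs lies in $F_M$.
\end{lemma}

\begin{proof}
Let $M=A^\pi$. Let $D$ be the set of defects of one shuffled run if the run is successful, and the empty set otherwise. Then $D=\gamma(D')$, where $D'$ is the corresponding set for $\cA$ on the input $A^{\pi\gamma}$. Since $\pi\gamma$ is uniformly distributed, the distribution of $\pi(D)=\pi\gamma(D')$ does not depend on $\pi$. We may therefore define
\[
p(z)=\Pr[z\in\pi(D)],\qquad F=\{z:p(z)\ge1/3\}.
\]
As $\sum_zp(z)\le e$, we have $|F|\le3e$. If $A^\alpha=A$, then for $M=A$ we can take $\pi$ to be either $\alpha$ or the identity. This gives $p(z)=p(\alpha^{-1}(z))$, so $F$ is invariant.

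A position outside $F_M$ belongs to $D$ with probability less than $1/3$. By Hoeffding's inequality, it does so in at least $r/2$ runs with probability at most $\exp(-r/18)\le n^{-22}$. A union bound over the positions completes the proof.
\end{proof}

The set $F$ does not depend on the input, so a later algorithm can use it without making any queries.

\subsubsection{Locating the defects}

We know $F$, but not its relabeled copy $F_M$. The next lemma finds a small region containing most of the defects, without determining the relabeling. Given a family $\cX$ of disjoint sets of rows, a \emph{strip} is a set $X\times\{y\}$ with $X\in\cX$ and $y\in[n]$.

\begin{lemma}\label{lem:locate}
Let $e>0$ and $1\le w\le a_i$. Suppose we are given:
\begin{itemize}
\item an $(i,\Lambda)$-hierarchy for $M$, and an invariant set $F$ with $|F|\le3e$;
\item a family $\cX$ of disjoint sets of at least $w$ rows, each of which is a singleton or lies in a row class of $\Pi_i$ of size at most $a_i$;
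\item a $q$-query test for good and bad strips, as in Lemma~\ref{lem:search}, where every strip that is not bad is contained in $F_M$.
\end{itemize}
Then with $\tO(\Lambda K^2Wq/\sqrt w)$ queries we can find a set $Z$ of at most $6ea_ib_i/w^2$ strips that includes all but at most $e/(2K^2w)$ of the good strips.
\end{lemma}

\begin{proof}
If $w>3e$, then every strip is bad and we take $Z=\emptyset$. Assume that $w\le3e$, and let $\lambda=e/(2\ell K^2w)$. For $h=0,\dots,i$ we construct a set $Z_h$ of at most $6ea_hb_h/w^2$ strips that misses at most $h\lambda$ good strips. Then $Z=Z_i$ is as required. There are at most $n^2/w\le a_0b_0/w$ strips, so $Z_0$ can consist of all of them. Now let $h\ge1$ and suppose that we have $Z_{h-1}$.

\paragraph{Blocks.}
Break every row class of $\Pi_h$ of size greater than $a_h$ into singletons, and do the same with every column class of size greater than $b_h$. Leave the other classes whole. A \emph{block} is the product of one of the resulting row sets and one of the resulting column sets. It has at most $a_hb_h$ positions.

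Every strip lies in a single block. This is clear if its set $X$ is a singleton. Otherwise, suppose that the class of $\Pi_h$ containing $X$ was broken. That class consists of equal rows, so it is also a class of $\Pi_i$. Its size exceeds $a_h\ge a_i$, contrary to the assumption on $\cX$.

\paragraph{Guesses.}
Call a relabeling $\pi$ \emph{compatible} if $\Pi_h$, with its stored defining conditions, is an $h$-fine partition of $A^\pi$. A \emph{guess} is the restriction of a compatible relabeling to the pivots of $\Pi_h$. There are at most $n^{\Lambda K^h}$ guesses. Fix a relabeling that produces $M$, and call its restriction the \emph{true} guess.

We claim that for compatible $\pi$, the number of positions of $\pi^{-1}(F)$ in each block depends only on the guess. If a row class $U$ is defined by the bits $(c_y)_{y\in Y}$, then
\[
\pi_1(U)=\{x:A(x,\pi_2(y))=c_y\text{ for all }y\in Y\},
\]
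which depends only on the guess. The same holds for a column class $V$. Hence the guess determines $|\pi^{-1}(F)\cap(U\times V)|$. A broken class consists of equal rows or equal columns of $A^\pi$, and $F$ is invariant. Therefore each block $U'\times V'\subseteq U\times V$ contains exactly the fraction $|U'||V'|/(|U||V|)$ of these positions. This proves the claim.

Call a block \emph{heavy} under a guess if this number is at least $w$. Each guess has at most $3e/w$ heavy blocks. A strip that is not bad lies in a block that is heavy under the true guess.

\paragraph{Halving.}
We maintain a set of guesses, initially all of them. Call a block \emph{popular} if it is heavy under at least half of the current guesses. By double counting, at most $6e/w$ blocks are popular. Search, with threshold $\lambda$, the strips of $Z_{h-1}$ that lie outside the popular blocks.

If the search returns a strip, discard all guesses under which its block is not heavy, and repeat. The true guess survives, and more than half of the guesses are discarded. So this happens at most $\Lambda K^h\log n$ times.

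Otherwise, let $Z_h$ consist of the strips in the popular blocks. Strips are disjoint and have at least $w$ positions, so $|Z_h|\le(6e/w)(a_hb_h/w)$. Fewer than $\lambda$ good strips lie in $Z_{h-1}\setminus Z_h$, as required.

\paragraph{Cost.}
We have $|Z_{h-1}|/\lambda\le12\ell K^2a_{h-1}b_{h-1}/w$, and the right-hand side is at least $1$. Each search therefore costs $\tO(K^{2-h}Wq/\sqrt w)$. There are $\tO(\Lambda K^h)$ searches, so level $h$ costs $\tO(\Lambda K^2Wq/\sqrt w)$, a bound independent of $h$. There are at most $\ell\le\log n$ levels.
\end{proof}

\subsubsection{Refining a partition}

For $i<\ell$, an \emph{$(i,\Lambda)$-state} is an $(i,\Lambda)$-hierarchy together with a \emph{working partition}, which refines $\Pi_i$ and has at most $\Lambda K^{i+1}$ pivots. Our aim is to make the working partition $(i+1)$-fine.

Call a row class of the working partition \emph{large} if it has more than $a_{i+1}$ rows. The state is \emph{$m$-bounded} if $\mu(X)\le Km$ for every large row class $X$. For $\tau>0$, a position $(x,y)$ is a \emph{$\tau$-defect} if the class $X$ of $x$ is large and $\mu(X,y)\ge\tau$. Defects thus mark the useful splits that remain to be made.

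\begin{lemma}\label{lem:refine}
Let $m\ge1$ and $e>0$, and let $m/2\le\tau<\tau'\le m$ with $\tau'-\tau\ge m/(6\ell)$. Suppose that $\cA$ outputs an $m$-bounded $(i,\Lambda)$-state with at most $e$ $\tau$-defects. With $r$ shuffled runs of $\cA$ and $\tO(\Lambda K^4W)$ further queries, we can obtain an $m$-bounded $(i,r\Lambda+4K)$-state with at most $e/K$ $\tau'$-defects. Its working partition refines those of the $r$ runs.
\end{lemma}

\begin{proof}
Take common refinements of the $r$ hierarchies and of the $r$ working partitions. This gives an $m$-bounded $(i,r\Lambda)$-state. Let $F$ be the set from Lemma~\ref{lem:sym} for $\tau$-defects.

Put $w=a_{i+1}$, so that $Kw=a_i$. Let $\cX$ consist of the row classes $X$ of the new working partition with $w<|X|\le Kw$. All other large classes consist of equal rows. Each $X\in\cX$ lies in a class of $\Pi_i$ of size at most $a_i$, since larger classes of $\Pi_i$ are never divided.

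Call $X\times\{y\}$ good if $\mu(X,y)\ge\tau'$, and bad if $\mu(X,y)<\tau$. Since $\tau'\ge(1+1/(6\ell))\tau$, Lemma~\ref{lem:count}(a) provides a test with $q=\tO(\sqrt{Kw})$ queries.

Suppose that a strip $X\times\{y\}$ is not bad. In each of the $r$ runs, the class $X^*$ containing $X$ is large and has $\mu(X^*,y)\ge\mu(X,y)\ge\tau$. Every position of the strip is thus a $\tau$-defect of every run, and so lies in $F_M$. Lemma~\ref{lem:locate} therefore applies. With $\tO(\Lambda K^{5/2}W)$ queries it gives a set $Z$ of at most $6ea_ib_i/w^2$ strips that misses at most
\[
\lambda=\frac{e}{2K^2w}
\]
good strips. The sets $\cX$ and $Z$ stay fixed from now on.

A \emph{candidate} is a set $X'\times\{y\}$ contained in a strip of $Z$, where $X'$ is a large class of the current working partition. There are at most $K|Z|$ candidates at any time, and we define good and bad candidates as above. Search the candidates with threshold $\lambda$. If the search returns $X'\times\{y\}$, learn these entries using Lemma~\ref{lem:count}(b) with the bound $Km$, split $X'$ by $y$, and repeat. Otherwise stop.

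\paragraph{Pivots.}
Every split has $\mu(X',y)\ge\tau\ge m/2$. By Lemma~\ref{lem:splits}, the number $t$ of splits satisfies
\begin{equation}\label{eq:t}
t\le\min\left\{\frac{2n}{m},\ \frac{4K\rho(A)}{w}\right\}=\min\left\{\frac{2n}m,\ 4K^{i+2}\right\}.
\end{equation}
The final working partition therefore has at most $(r\Lambda+4K)K^{i+1}$ pivots. Splitting preserves $m$-boundedness.

\paragraph{Defects.}
Every remaining $\tau'$-defect lies in a set $X'\times\{y\}$, where $X'$ is a large class of the final partition and $\mu(X',y)\ge\tau'$. Then $X'$ is contained in some $X\in\cX$, and the strip $X\times\{y\}$ is good. Either this strip is one of the at most $\lambda$ good strips outside $Z$, or $X'\times\{y\}$ is one of the fewer than $\lambda$ good candidates left at the end. Each of these sets has at most $Kw$ positions. So there are at most $2\lambda Kw=e/K$ $\tau'$-defects.

\paragraph{Cost.}
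Since $K|Z|/\lambda\le12K^3a_ib_i/w$, each search costs $\tO(K^2\sqrt{a_ib_i})=\tO(K^{2-i}W)$. By~\eqref{eq:t}, the $t+1$ searches cost $\tO(K^4W)$ in total. Learning the entries for one split costs $\tO(\sqrt{a_iKm})$. Bounding $t$ by the geometric mean of the two terms in~\eqref{eq:t}, all these steps together cost
\[
\tO\left(\sqrt{nK^{i+2}/m}\cdot\sqrt{a_iKm}\right)=\tO\left(K^{3/2}\sqrt{n\rho(A)}\right).
\]
This is $\tO(K^{3/2}W)$, because $n\le\rho(A^T)$.
\end{proof}

By symmetry, the lemma also holds with rows and columns exchanged.

\subsubsection{Correcting a hypothesis}

A complete hierarchy need not determine $M$, as the matrix of Theorem~\ref{thm:classical} illustrates. We finish by applying the same method to the errors of a hypothesis.

\begin{lemma}\label{lem:correct}
Let $e>0$. Suppose that $\cA$ outputs an $(\ell,\Lambda)$-hierarchy and a matrix that differs from $M$ in at most $e$ positions. With $r$ shuffled runs of $\cA$ and $\tO(\Lambda K^2W)$ further queries, we can obtain an $(\ell,\Lambda)$-hierarchy and a matrix that differs from $M$ in at most $e/K$ positions.
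\end{lemma}

\begin{proof}
The defects are now the incorrect entries. Let $F$ be the set from Lemma~\ref{lem:sym}. Keep the hierarchy of the first run, and let $B$ be the entrywise majority of the $r$ matrices, with ties broken arbitrarily. Every position at which $B$ differs from $M$ lies in $F_M$.

Apply Lemma~\ref{lem:locate} with $w=q=1$ and with $\cX$ consisting of all singletons. A position is good if $B$ differs from $M$ there, and bad otherwise. With $\tO(\Lambda K^2W)$ queries we obtain a set $Z$ of at most $6eW^2/n^2$ positions, outside which $B$ has at most $e/(2K)$ errors.

Now maintain a set $\cS\subseteq\cP_A$ containing $M$, initially all of $\cP_A$. Let $B'$ be the entrywise majority of $\cS$. Search $Z$, with threshold $e/(2K)$, for a position at which $B'$ differs from $M$. If one is found, delete from $\cS$ all matrices that agree with $B'$ there, and repeat. Each deletion removes at least half of $\cS$, so there are at most $2n\log n+1$ searches. Each costs $\tO(\sqrt K\,W/n)$ queries.

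When a search finds nothing, $B'$ has fewer than $e/(2K)$ errors in $Z$. Output the matrix that equals $B'$ on $Z$ and $B$ elsewhere.
\end{proof}

\subsubsection{The complete algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:rho}]
We define algorithms $\cA_0,\cA_1,\dots,\cA_T$, each obtained from the previous one by a round, that is, by an application of Lemma~\ref{lem:refine} or Lemma~\ref{lem:correct}. The set $F$ used by $\cA_{j+1}$ is computed from $A$ and the description of $\cA_j$. The algorithm $\cA_0$ makes no queries and outputs the $(0,1)$-state with trivial working partition. Let $J=2\ell+1$.

Suppose we have an algorithm that outputs an $m$-bounded state at level $i$, where $m\ge1$. Put $\tau_j=m/2+jm/(2J)$ for $0\le j\le J$. Consecutive thresholds differ by at least $m/(6\ell)$, and there are at most $n^2$ $\tau_0$-defects. After $J$ applications of Lemma~\ref{lem:refine}, there are at most $n^2/K^J<1$ $\tau_J$-defects. Every large row class then has $\mu(X)<m$. In particular, the state is $(m/K)$-bounded.

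Every state is $(n/K)$-bounded, so we can do this for $m=n/K,n/K^2,\dots,n/K^\ell=1$ in turn. Afterwards every large row class consists of equal rows. We then do the same for columns. Rounds only refine the working partitions, so the property of the row classes is retained. The working partition is now $(i+1)$-fine. We append it to the hierarchy as $\Pi_{i+1}$, and keep it as the working partition for the next level.

After levels $i=0,\dots,\ell-1$, we have an algorithm that outputs a complete hierarchy. We let it also output the all-zero matrix, which has at most $n^2$ errors. After $J$ applications of Lemma~\ref{lem:correct}, the output matrix equals $M$. The total number of rounds is $T=(2\ell^2+1)J=O(\ell^3)$.

\paragraph{Queries.}
A round replaces $\Lambda$ by at most $r\Lambda+4K$, so $\Lambda\le K(r+4)^T=n^{o(1)}$ throughout. We abort a round if it exceeds its stated query bound or cannot proceed, which happens only after a failure. The worst-case cost $Q_j$ of $\cA_j$ then satisfies
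\[
Q_{j+1}\le rQ_j+\tO\bigl((r+4)^TK^5W\bigr),
\]
where the hidden factor is the same in all rounds. Since $K\le2^{(\log n)^{3/4}}$ and $T=O((\log n)^{3/4})$, we obtain
\[
Q_T=\tO\bigl((r+4)^{2T}K^5W\bigr)=2^{O((\log n)^{3/4}\log\log n)}\,W.
\]

\paragraph{Error probability.}
Let $\delta_j$ be the largest probability, over all inputs, that $\cA_j$ does not meet its specification. Besides its $r$ runs, a round relies once on Lemma~\ref{lem:sym} and makes at most $n^{1+o(1)}$ calls to Lemmas~\ref{lem:search} and~\ref{lem:count}(b) up to its first failure. A union bound gives $\delta_{j+1}\le r\delta_j+n^{-10}$. As $\delta_0=0$, we have $\delta_T\le r^Tn^{-10}=o(1)$.
\end{proof}

\begin{remark}
The same bound holds for deciding, with no promise, whether an arbitrary matrix $M$ belongs to $\cP_A$. Run the learner, check that its output lies in $\cP_A$, and compare the output with $M$ by a quantum search of cost $O(n)$. Classically this task takes $\Omega(n^2)$ queries for every $A$, because changing any one entry of $A$ gives a matrix outside $\cP_A$.
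\end{remark}

\subsection{Quantum lower bound}

\thmTight*

\begin{proof}
Let $N=gst$. Start from the identity matrix with rows and columns indexed by the triples $(c,i,j)\in[g]\times[t]\times[s]$. The \emph{row group} $(c,i)$ consists of the $s$ rows $(c,i,\cdot)$, and the \emph{column group} $(c,j)$ of the $t$ columns $(c,\cdot,j)$.

To obtain $A$, add $L=\lceil\log(2N)\rceil$ extra rows and $L$ extra columns, which meet in an $L\times L$ identity matrix. Give each row group its own tag in $\zone^L$ that is not a unit vector, and write this tag in the extra columns of each of its rows. Tag the column groups in the same way using the extra rows. The rows of $A$ are distinct, and so are its columns.

If the columns are in order, $L$ queries to a row either identify it as a particular extra row or reveal its group $(c,i)$. In the second case it remains to find its unique $1$ among the $s$ columns $(c,i,\cdot)$. This takes at most $s$ classical queries or $\tO(\sqrt s)$ quantum queries. Columns are treated symmetrically, which proves the four upper bounds.

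For the lower bounds, let $\cS\subseteq\cP_A$ consist of the matrices obtained by permuting rows and columns within their groups. In $M\in\cS$, the row group $(c,i)$ and the column group $(c,j)$ meet in a submatrix with exactly one $1$. Denote its row by $x_{cij}$ and its column by $y_{cij}$.

A \emph{move} is specified by $c$, a two-element set $\{i,i'\}\subseteq[t]$, and a two-element set $\{j,j'\}\subseteq[s]$. It performs the four exchanges
\[
x_{cij}\leftrightarrow x_{cij'},\qquad x_{ci'j}\leftrightarrow x_{ci'j'},\qquad
y_{cij}\leftrightarrow y_{ci'j},\qquad y_{cij'}\leftrightarrow y_{ci'j'}.
\]
Exactly four $1$s are displaced. The one at $(x_{cij},y_{cij})$ goes to $(x_{cij'},y_{ci'j})$, and the other three behave symmetrically. Distinct moves give distinct matrices, and repeating a move undoes it.

Let $\Gamma(M,M')=1$ if $M$ and $M'$ differ by a move, and $\Gamma(M,M')=0$ otherwise. Then
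\[
\Delta=g\binom t2\binom s2=\frac{N(s-1)(t-1)}4.
\]
A $1$-entry is changed by at most $(s-1)(t-1)$ moves. A $0$-entry is changed by at most one move, since the position $(x_{cij'},y_{ci'j})$ determines $c$, $\{i,i'\}$ and $\{j,j'\}$. Lemma~\ref{lem:adv} with $u=1$ and $v=(s-1)(t-1)$ gives both lower bounds.
\end{proof}

\section{Learning graphs without large induced matchings}\label{sec:index}

The upper bound below uses the familiar fact that a minimal cover by neighborhoods yields an induced matching; see, for example,~\cite[Observation~2.8]{Atm17}.

\thmIndex*

\begin{proof}
A degenerate matrix can be learned by reading one row or one column, so assume that $A$ is nondegenerate. By Theorem~\ref{thm:rho} and symmetry, it suffices to show that $\rho(A)\le4kn$.

Fix a set $X$ of rows. For each column $y$, designate a \emph{rare} value that occurs $\mu(X,y)$ times in $X$. Say that $y$ \emph{covers} the rows of $X$ in which it takes this value. Among the columns with rare value $1$, choose a minimal set that covers the same rows as all of them together. Each chosen column covers a row in which all other chosen columns are $0$. These rows and columns form a permutation matrix, so at most $k$ columns were chosen. The same argument applies to the columns with rare value $0$.

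Hence at most $2k\mu(X)$ rows of $X$ are covered. The other rows of $X$ are all equal, so $d(X)\le4k\mu(X)|X|$. Summing $d(X)/\mu(X)$ over disjoint sets gives $\rho(A)\le4kn$.

For the converse, take the $n\times n$ identity matrix with the groups from the proof of Theorem~\ref{thm:tight}, where $s=t$, and omit the extra rows and columns. Let $p=\lceil C\log n\rceil$ for a large constant $C$. Choose a Boolean matrix $G$, indexed by the row groups and column groups, in which every $p\times p$ submatrix has more than $2p$ entries of each value. A random matrix fails this condition with probability at most $2n^{2p}(p^2+1)^{2p}2^{-p^2}<1$, so $G$ exists. Form $A$ by adding to each entry of the identity matrix, modulo $2$, the entry of $G$ for its two groups.

Permutations within groups fix the added pattern. The adversary argument for Theorem~\ref{thm:tight} therefore still gives $\sQ(\cP_A)=\Omega(nt)$.

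Suppose that $A$ contains a permutation matrix of order $2tp$. Each of its $1$s shares a row group or a column group with at most $2(t-1)$ others. We can thus choose $p$ of them with distinct row groups and distinct column groups. They span a $p\times p$ submatrix with exactly $p$ ones, which differs from a $p\times p$ submatrix of $G$ in at most $p$ positions. This contradicts the choice of $G$. Complements of permutation matrices are excluded in the same way. So the matching index of $A$ is less than $2tp=O(t\log n)$.
\end{proof}

\section{Conclusions}\label{sec:conc}

The factor $n^{o(1)}$ in Theorem~\ref{thm:main} comes from repeating the whole algorithm in every round. In particular, our proof does not recover the sharp $O(n\log n)$ bound of~\cite{MSZ25} for half graphs. Can this factor be made polylogarithmic? The algorithm also enumerates exponentially many guesses, and we do not know whether it can be made time-efficient.

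It would also be interesting to compare the two-sided and one-sided problems within the quantum model. For matrices with distinct rows and columns, Theorem~\ref{thm:tight} with $s=t=\sqrt N$ separates them by a power of $6/5$, up to logarithmic factors. Is a larger power possible?

\appendix

\section{Search and counting subroutines}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
We may assume that $1\le\lambda\le|Z|$. Reduce the error of the test to $n^{-100}$ by majority voting. Consider the procedure that picks a uniformly random element of $Z$ and tests it. If at least $\lambda$ elements are good, this procedure accepts with probability at least $\lambda/(2|Z|)$. Amplitude amplification~\cite{BHMT02} then produces an accepted element with constant probability, using $O(\sqrt{|Z|/\lambda})$ calls. Make $O(\log n)$ such attempts. Return the first accepted element, and if there is none, report that fewer than $\lambda$ elements are good.

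It remains to bound the probability of returning a bad element. An attempt with $j$ calls multiplies the probability of each accepting outcome by at most $O(j^2)=O(n^2)$. Over all attempts, a bad element is therefore returned with probability $O(n^{-98}\log n)$. Changing the constants gives total error $n^{-c}$ for any fixed $c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
For (a), approximate counting~\cite{BHMT02} estimates the numbers of $0$s and of $1$s to relative error $\eta/4$, with probability at least $2/3$, using $O(\sqrt s/\eta)$ queries. Accept if both estimates are at least $(1+\eta/4)\tau$. This is correct because $(1+\eta)(1-\eta/4)\ge1+\eta/4$.

For (b), we may assume that $m\le s$. For each value $c\in\zone$, we list positions holding $c$ until more than $m$ have been found or none remain. For at least one value the list is complete, and this determines the string. To form a list, search the positions not yet listed, starting with threshold $\lambda=2^{\lceil\log m\rceil}$. Halve $\lambda$ whenever a search finds nothing, and stop when this happens with $\lambda=1$. There are $O(\lambda)$ searches with threshold $\lambda$, which together cost $\tO(\sqrt{s\lambda})$. Summing over $\lambda$ gives $\tO(\sqrt{sm})$. Running each search with error $n^{-30}$ gives the stated success probability.
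\end{proof}

\end{document}
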